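\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}

\title{Limits to Estimation in Parameter Driven Binary Time Series Models with an Unknown Latent Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression for a binary time series with a Gaussian latent process $\{\alpha_t\}$, marginal likelihood estimates converge at rate $n^{-1/2}$. This paper determines how much of that rate survives when only the tails of $\alpha_t$ are restricted. With bounded regressors, no estimator of a nonzero coefficient has error uniformly smaller than order $(\log n)^{-2(s-1)}$ under a bound on $Ee^{s|\alpha_t|}$, $s>1$, or than $\exp\{-(2/\tau+o(1))(\log\log n)^2\}$ under a bound on $Ee^{\alpha_t^2/2\tau}$. With Gaussian regressors and a regression term of variance $\sigma^2$, the limits are $\exp\{-(s-1+o(1))\sigma\sqrt{2\log n}\}$ and $n^{-\sigma^2/(2\sigma^2+\tau)+o(1)}$. These bounds hold locally at every stationary latent process whose marginal distribution is symmetric and meets the moment bound with room to spare, whatever its serial dependence. At a Gaussian process of variance $\tau$ with spectral density bounded away from zero, the two bounds involving $\tau$ persist when the latent density is known to be within an arbitrarily small relative error of a normal density. For a model with an intercept and one positive slope, a smooth trend or short memory Gaussian regressor, and summable latent mixing coefficients, a single slope estimator attains all four rates without knowledge of the tails.
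\end{abstract}

\section{Introduction}

Binary time series arise wherever the presence or absence of an event is recorded over time, and they are often analysed in order to measure the effect of a trend or of other regressors. In the models that Cox (1981) called parameter driven, serial dependence enters through a latent process. That process is never observed, and there are seldom good grounds for specifying its distribution. We ask how accurately the regression effects can be estimated without doing so.

Let $x_{nt}$ be an $r$-dimensional vector of regressors with first component one. Let $\alpha=\{\alpha_t\}$ be a strictly stationary process, independent of the regressors. Given the regressors and $\alpha$, the responses $Y_1,\ldots,Y_n\in\{0,1\}$ are independent with
\begin{equation}\label{model}
P(Y_t=1\mid x,\alpha)=\dot b(x_{nt}^\T\beta+\alpha_t),\qquad b(w)=\log(1+e^w).
\end{equation}
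If $\alpha_t$ has distribution $G$, the marginal probability of success is $\pi_G(x_{nt}^\T\beta)$, where
\[
\pi_G(u)=\int\dot b(u+w)\,dG(w).
\]

For Poisson and negative binomial responses, generalized linear model (GLM) estimates of the slopes are $\sqrt n$-consistent although they ignore the latent process; see Davis, Dunsmuir and Wang (2000) and Davis and Wu (2009). For binary responses they are inconsistent. Wu and Cui (2014) therefore proposed a modified GLM method in which $\pi_G$ is estimated nonparametrically. Dunsmuir and He (2016) took $G$ to be Gaussian, and established consistency and asymptotic normality for the estimator that maximizes the product of the marginal probabilities. They also raised the possibility of weakening the Gaussian assumption. Their Section 6 indicates that a finite moment generating function can replace it in most of the proofs. Their Section 5 suggests testing it by comparing the nonparametric and Gaussian fits of $\pi_G$. Since their likelihood is built from the latent density, these remarks leave open what can be achieved when the shape of $G$ is unknown.

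Some restriction on $G$ is needed. Wang and Louis (2003) showed that adding a ``bridge'' variable to the linear predictor is equivalent to shrinking it, so the scale of $\beta$ is not identified when $G$ is arbitrary. Bridge variables have tails heavier than $e^{-|w|}$, and an exponential moment of order $s>1$ excludes them. The use of a moment condition for this purpose goes back to Heckman and Singer (1984) in duration models.

The closest earlier work is that of Ishwaran (1996a,b), on the scale parameter of a location mixture whose mixing distribution has restricted tails. He showed that the $\sqrt n$ rate fails, and obtained optimal rates, which are powers of $n$, for the Weibull mixture. His observations are independent and continuous. In \eqref{model} the latent variables are dependent, and one sees only whether $\alpha_t$ plus a logistic error exceeds $-x_{nt}^\T\beta$. Logarithmic rates for a noise scale occur in deconvolution (Butucea and Matias, 2005), where they come from conditions on characteristic functions. For logistic models with Gaussian errors, Shklyar (2015) proved identifiability from four design points, and Yang and Wu (2026) found an exact minimax risk near nonidentification. Nonparametric mixing was introduced into logistic regression by Follmann and Lambert (1989), and Li, Zhang and Bing (2026) recently showed that the success probability can then be estimated at a nearly parametric rate. None of these papers gives the rate for $\beta$ in \eqref{model} with $G$ unknown.

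We obtain that rate for two kinds of tail restriction and two kinds of regressor. The main step is to replace the bridge variable by one whose range is limited, without visibly changing the response probabilities. The replacement is made separately at each time point, conditionally on the original latent process, so it works for any serial dependence. The general device of matching moments to obtain a lower bound is well known; see Lepski, Nemirovski and Spokoiny (1999).

Section \ref{lower} gives the lower bounds. Section \ref{upper} gives an estimator that attains them in the model with one regressor. Section \ref{binom} notes that the difficulty disappears with two trials per time point, and Section \ref{disc} concludes. Lemmas are proved in Appendix A and theorems in Appendix B.

\section{Lower Bounds for Binary Responses}\label{lower}

We first state conditions on the latent process and the regressors. Let $\nu(h)$ be the strong mixing coefficient of $\alpha$, that is, the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $\{\alpha_t:t\le0\}$ and $B$ determined by $\{\alpha_t:t\ge h\}$.

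\begin{cond}\label{tails}
$E\alpha_t=0$ and $Ee^{V(|\alpha_t|)}\le M$, where $V$ has one of two forms:
\[
\text{(E)}\quad V(z)=sz\ \text{ with } s>1,\qquad\qquad \text{(G)}\quad V(z)=z^2/(2\tau)\ \text{ with }\tau>0.
\]
\end{cond}

\begin{cond}\label{design}
The regressors are of one of two types:
\begin{description}
\item[(a)] deterministic, and bounded uniformly in $n$ and $t$;
\item[(b)] stationary, with $x_t^\T\beta$ normally distributed with variance $\sigma^2>0$.
\end{description}
\end{cond}

Type (a) includes all the deterministic regressors $h(t/n)$ of Dunsmuir and He (2016). The rate $\rho_n$ for each combination is defined in Table \ref{rates}. We write $\varepsilon_n\approx\rho_n$ to mean that $\varepsilon_n/\rho_n$ is bounded away from zero and infinity in case (a,E), and that $\log\varepsilon_n/\log\rho_n\to1$ in the other three cases.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.5}
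\begin{tabular}{l|cc}\hline
& (E) exponential moment & (G) Gaussian moment\\ \hline
(a) bounded regressors & $(\log n)^{-2(s-1)}$ & $\exp\{-(2/\tau)(\log\log n)^2\}$\\
(b) Gaussian regressors & $\exp\{-(s-1)\sigma\sqrt{2\log n}\}$ & $n^{-\sigma^2/(2\sigma^2+\tau)}$\\ \hline
\end{tabular}
\caption{The rate $\rho_n$.}\label{rates}
\end{table}

Let $P_n(\beta,\alpha)$ denote the joint distribution of the regressors and responses.

\begin{thm}[Lower bound at any latent process]\label{main}
Assume Condition \ref{design}. Let $\alpha$ be strictly stationary with a symmetric marginal distribution, and suppose that
\begin{equation}\label{room}
Ee^{V(|\alpha_t|)}<M,\qquad Ee^{V(\zeta|\alpha_t|)}<\infty\ \text{ for some }\zeta>1.
\end{equation}
Then there are numbers $\varepsilon_n\approx\rho_n$ and strictly stationary processes $\alpha^{(n)}$, satisfying Condition \ref{tails} and having mixing coefficients at most $\nu(h)$ for $h\ge1$, such that
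\begin{equation}\label{tv}
\big\|P_n(\beta,\alpha)-P_n\big(\beta/(1-\varepsilon_n),\alpha^{(n)}\big)\big\|_{\mathrm{TV}}\to0.
\end{equation}
If Condition \ref{design} is replaced by the assumption that the regressors are stationary with $Ee^{|x_t^\T\beta|}<\infty$, the same conclusion holds for some sequence with $\sqrt n\,\varepsilon_n\to\infty$.
\end{thm}

A moment bound allows distributions that look quite unlike the normal. The next theorem shows that excluding them does not help. Write $\phi_\tau$ for the $N(0,\tau)$ density.

\begin{thm}[Lower bound for almost Gaussian marginals]\label{ratio}
Assume Condition \ref{design}. Let $\alpha$ be a stationary Gaussian process with mean zero, variance $\tau$ and a spectral density bounded away from zero. Then \eqref{tv} holds with $\varepsilon_n\approx\rho_n$ taken from column (G), for strictly stationary, mean zero processes $\alpha^{(n)}$ whose mixing coefficients are at most $4\pi\nu(h)$ for $h\ge1$ and whose marginal densities $g_n$ satisfy
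\[
\sup_{w\in\R}\left|\frac{g_n(w)}{\phi_{\tau_n}(w)}-1\right|\to0,\qquad \tau_n=\frac{\tau}{(1-\varepsilon_n)^2}.
\]
\end{thm}

\noindent Remarks
\begin{enumerate}
\item Suppose $\beta_j\neq0$. By \eqref{tv}, any estimator of the $j$th coefficient has error at least $\varepsilon_n|\beta_j|/2$ with probability at least $1/2-o(1)$ under one of the two models.

\item Theorem \ref{main} applies to any stationary Gaussian process, provided $M$ is large enough and, in case (G), its variance is less than $\tau$. It also applies to $\alpha\equiv0$, which is ordinary logistic regression, for any $M>1$. Theorem \ref{ratio} covers the linear trend with Gaussian AR(1) latent process used in the simulations of Dunsmuir and He (2016).

\item Suppose an estimator, such as the marginal likelihood estimator, is $\beta+O_p(n^{-1/2})$ under the Gaussian model of Theorem \ref{ratio}. By \eqref{tv} it is also $\beta+O_p(n^{-1/2})$ under the alternative, where the true value is $\beta/(1-\varepsilon_n)$. Intervals of length $O_p(n^{-1/2})$ centred on it then have coverage tending to zero for each nonzero coefficient. Every test of the Gaussian assumption, including one based on a nonparametric fit of $\pi_G$, has power at most its size plus $o(1)$ against this alternative.

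\item The four rates have the common form $\rho_n\approx\exp\{T_n-V(T_n)\}$, where
\begin{equation}\label{horizon}
T_n=2\log\log n\ \text{ in (a)},\qquad
T_n^2=2\sigma^2\log n\ \text{ in (b,E)},\qquad
T_n^2=\frac{2\sigma^2\tau\log n}{2\sigma^2+\tau}\ \text{ in (b,G)}.
\end{equation}
Informally, $T_n$ is how far into the tails of $G$ the data can see.
\end{enumerate}

\subsection{Limiting the range of the bridge variable}

For $0<a<1$, Wang and Louis (2003) showed that
\[
\lambda_a(w)=\frac{\sin\pi a}{2\pi\{\cosh(aw)+\cos\pi a\}}
\]
is a probability density, and that
\begin{equation}\label{bridge}
\int\dot b(u+w)\lambda_a(w)\,dw=\dot b(au),\qquad u\in\R.
\end{equation}
When $\varepsilon=1-a\le1/2$ we have $2\varepsilon\le\sin\pi a\le\pi\varepsilon$ and $-1\le\cos\pi a\le0$. Hence
\begin{equation}\label{bridgebounds}
\frac{\varepsilon}{\pi}e^{-a|w|}\le\lambda_a(w)\le\frac{\varepsilon}{2\{\cosh(aw)-1\}}.
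\end{equation}
The upper bound is at most $4\varepsilon/w^2$ for all $w$, and at most $C_\delta\,\varepsilon e^{-a|w|}$ for $|w|\ge\delta>0$.

By \eqref{bridge}, dividing $\beta$ and $\alpha_t$ by $a$ and adding independent bridge variables leaves the distribution of the data unchanged. The only difficulty is that the new latent process violates Condition \ref{tails}. Our first lemma shows that the response probabilities depend on the latent distribution essentially only through the first few moments of $\dot b(\alpha_t)$.

\begin{lem}\label{approx}
For every $u\in\R$ and integer $k\ge1$ there is a polynomial $p$ of degree at most $k$ with
\[
\sup_w|\dot b(u+w)-p(\dot b(w))|\le\tanh^k(|u|/4)\le\exp(-2ke^{-|u|/2}).
\]
\end{lem}

The second lemma shows that an exponential tail can be moved inwards without changing those moments. It is uniform in the centre $z$ of the tail, and this is what allows conditioning on the latent process. Put $e_z(w)=e^{-a|w-z|}$.

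\begin{lem}\label{move}
For every $A>0$ there is a constant $D\ge1$, depending only on $A$, with the following property. Let $1/2\le a<1$, let $k\ge1$ be an integer, and put
\[
R(z)=\max\{2\log k,|z|\}+D.
\]
Let $H$ be a symmetric distribution, and let $\Lambda$ be an even measurable function with $|\Lambda(y)|\le Ae^{-a|y|}$ for $|y|\ge1$. Then there is a measurable function $\psi(z,w)=\psi(-z,-w)$ with $|\psi|\le1$ such that, for $H$-almost every $z$ and every polynomial $p$ of degree at most $k$,
\[
\int_{|w|>R(z)}p(\dot b(w))\Lambda(w-z)\,dw=\int_{|w|\le R(z)}p(\dot b(w))\psi(z,w)e_z(w)\,dw.
\]
\end{lem}

\section{An Estimator Attaining the Bounds}\label{upper}

In this section $r=2$ and the regression term is $\beta_1+\beta_2x_t$ with $\beta_2>0$.

\begin{cond}\label{mix}
$\sum_{h\ge1}\nu(h)\le K$.
\end{cond}

\begin{cond}\label{scalar}
The scalar regressor is of one of two types:
\begin{description}
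\item[(a)] $x_t=h(t/n)$, where $h$ is bounded on $[0,1]$ and is continuously differentiable and nonconstant on some subinterval;
\item[(b)] $\{x_t\}$ is a stationary Gaussian process with mean zero, variance one and absolutely summable autocorrelations, so that $\sigma=\beta_2$.
\end{description}
\end{cond}

Put $\ell=\lceil(\log n)^2\rceil$. Form the bins $J_i=[i/\ell,(i+1)/\ell)$ for $|i|\le\ell^2$, and let $N_i$ be the number of $t\le n$ with $x_t\in J_i$. Call a slope $\theta>0$ \emph{compatible} if there is a distribution $H$ on $\R$ such that
\begin{equation}\label{compat}
\Big|\sum_{t:\,x_t\in J_i}\{Y_t-\pi_H(\theta x_t)\}\Big|<\ell^2\sqrt{N_i}\qquad\text{whenever }N_i>0.
\end{equation}
The intercept is absorbed into $H$, and the tails of $H$ are unrestricted. Define
\[
\hat\beta_2=\inf\{\theta>0:\theta\text{ is compatible}\},
\]
with $\hat\beta_2=0$ if no slope is compatible.

By \eqref{bridge} the compatible slopes form a half line, and for fixed $\theta$ the constraints are linear in $H$. Because the inequalities are strict, $\theta$ and $H$ may be restricted to countable dense sets, so $\hat\beta_2$ is measurable. The idea of reporting the smallest value that fits the data is taken from Donoho (1988) and Davies and Kovac (2001).

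\begin{thm}[Attainment of the rates]\label{attain}
Assume Conditions \ref{mix} and \ref{scalar}, and suppose that
\begin{equation}\label{tailbound}
P(|\alpha_t|>z)\le Me^{-V(z)},\qquad z\ge0,
\end{equation}
with $M\ge1$ and $V$ of the form (E) or (G). Then there are numbers $\bar\varepsilon_n\approx\rho_n$ such that
\[
P\big(0\le1-\hat\beta_2/\beta_2\le\bar\varepsilon_n\big)\to1.
\]
The statement is uniform over all such latent processes and over $\beta$ in compact subsets of $\R\times(0,\infty)$.
\end{thm}

Condition \ref{tails} implies \eqref{tailbound}, and the alternatives in Theorem \ref{main} inherit Condition \ref{mix}. Under Conditions \ref{mix} and \ref{scalar}, therefore, Table \ref{rates} gives the minimax rates for the slope, in the sense of $\approx$. The alternatives in Theorem \ref{ratio} eventually satisfy \eqref{tailbound} with any variance larger than $\tau$, so its rates are sharp as well. The estimator does not use $V$, $M$ or $K$.

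The proof shows that any fit with too small a slope conceals a bridge component, and hence an exponential tail. The following lemma limits the size of that tail.

\begin{lem}\label{detect}
Fix $0<c_1<1$. Let $u_0\in\R$, and let $u_1,\ldots,u_k\in[u_0-1/c_1,u_0-1]$ satisfy $|u_i-u_j|\ge c_1|i-j|/k$. Let $G$ and $\tilde G$ be distributions with $|\pi_G(u_j)-\pi_{\tilde G}(u_j)|\le\Delta$ for $1\le j\le k$, and suppose that $\tilde G$ has a density of at least $\delta e^{-|w|}$. If $Q$ is a polynomial of degree less than $k$ with $0\le Q\le1$ on $[0,1]$ and $Q(1)=1$, then
\[
\delta\le Ck^2e^{|u_0|}\Big\{\int Q(\dot b(u_0+w))\,dG(w)+C^k\Delta\Big\},
\]
where $C$ depends only on $c_1$.
\end{lem}

\section{Two or More Trials}\label{binom}

Dunsmuir and He (2016) found that marginal likelihood behaves much better with two trials per time point than with one. When $G$ is unknown the difference affects the rate itself. We record this for comparison. It follows easily from the attenuation identity of Neuhaus, Kalbfleisch and Hauck (1991) and the average derivative idea of Stoker (1986).

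\begin{prop}
Let $Y_t$ be conditionally binomial with $m\ge2$ trials and success probability $\dot b(\beta_1+\beta_2x_t+\alpha_t)$, where $x_t=t/n$. Under Condition \ref{mix}, and for any $G$,
\[
\frac{(m-1)\sum_t(2x_t-1)Y_t}{\sum_tx_t(1-x_t)Y_t(m-Y_t)}=\beta_2+O_p(n^{-1/2}).
\]
\end{prop}

\begin{proof}
Put $u_t=\beta_1+\beta_2x_t$. Then $EY_t=m\pi_G(u_t)$ and $EY_t(m-Y_t)=m(m-1)\dot\pi_G(u_t)$. After division by $nm(m-1)$, the numerator and denominator have variances $O(1/n)$. Their means are within $O(1/n)$ of
\[
\int_0^1(2x-1)\pi_G(\beta_1+\beta_2x)\,dx\qquad\text{and}\qquad\int_0^1x(1-x)\dot\pi_G(\beta_1+\beta_2x)\,dx>0.
\]
Integration by parts shows that the first integral is $\beta_2$ times the second.
\end{proof}

\section{Discussion}\label{disc}

For binary series, the $\sqrt n$ rate of marginal likelihood depends on knowing the shape of the latent distribution. With bounded regressors, an arbitrarily small relative uncertainty in the Gaussian density rules out every polynomial rate. Moment conditions do not restore such a rate, and neither does serial dependence of unspecified form. The bounds apply to all procedures, including the modified GLM method and any method based on the full likelihood. The absence of degenerate variance estimates in a semiparametric fit should therefore not be read as evidence that the scale of $\beta$ is well determined.

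The results have limits. The lower bounds use alternatives that change with $n$, so they restrict uniform performance and do not exclude a faster rate at one fixed distribution. The alternatives are stationary and preserve mixing rates, but they need not be linear processes, and we make no claim for models that impose, for example, exact AR(1) dynamics. The upper bound is proved only for the slope of a single regressor whose sign is known. In three of the four cases we have determined only the leading term of the logarithm of the rate. Finally, the thresholds in \eqref{compat} were chosen to simplify the proof and would need calibration for practical use.

\section{Appendix: A}

We use two classical inequalities; see Borwein and Erd\'elyi (1995, Chapter 5). If $p$ has degree at most $k$ and $|p|\le1$ on $[0,1]$, then $|p'|\le2k^2$ on $[0,1]$ (Markov) and $|p|\le6^k$ on $[1,2]$ (Chebyshev). We also use the Fej\'er polynomial $F_d$, of degree $d-1$, defined by $F_d(\sin^2\vartheta)=\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. It satisfies
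\[
F_d(0)=1,\qquad 0\le F_d(v)\le\min\{1,1/(d^2v)\}\quad(0<v\le1).
\]

\begin{proof}[Proof of Lemma \ref{approx}]
Put $y=\tanh(u/4)$ and $\cos\vartheta=\tanh(w/2)=2\dot b(w)-1$, so that $\tanh(u/2)=2y/(1+y^2)$. The addition formula for $\tanh$ and the Fourier series of the Poisson kernel give
\[
\dot b(u+w)=\frac12+\frac12\,\frac{2y+(1+y^2)\cos\vartheta}{1+2y\cos\vartheta+y^2}
=\frac{1+y}2+\frac{1-y^2}2\sum_{j\ge1}(-y)^{j-1}\cos j\vartheta.
\]
The terms with $j\le k$ form a polynomial of degree at most $k$ in $\dot b(w)$. The remainder is at most $(1+|y|)|y|^k/2\le|y|^k$ in absolute value. The last inequality of the lemma is $(1-v)/(1+v)\le e^{-2v}$ with $v=e^{-|u|/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{move}]
The proof has three steps.

\medskip\noindent\textit{An endpoint inequality.} We show that if $p$ has degree at most $k$ and $X\ge2\log(8k)$, then
\begin{equation}\label{endpoint}
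\sup_{w\ge X}|p(\dot b(w))|\le1800\int|p(\dot b(w))|e^{-|w-X|}\,dw.
\end{equation}
Put $P(v)=p(1-v)$, $v_0=e^{-X}\le1/(64k^2)$ and
\[
I=\int_0^1|P(v)|\frac{v_0}{(v+v_0)^2}\,dv.
\]
The weight has total mass less than one and gives mass $1/2$ to $[0,v_0]$. Hence $|P(v_1)|\le2I$ for some $v_1\in[0,v_0]$. Write $P(v)=P(v_1)+(v-v_1)P_1(v)$. The weighted integral of $|P-P(v_1)|$ is at most $3I$, and $(v-v_1)/(v+v_0)^2\ge2/(9v)$ for $v\ge2v_0$. Therefore
\[
\int_{2v_0}^1|P_1F_k|\,dv\le\frac1{k^2}\int_{2v_0}^1\frac{|P_1(v)|}{v}\,dv\le\frac{14I}{k^2v_0}.
\]
Let $S$ be the maximum of $|P_1F_k|$ on $[0,1]$. This polynomial has degree at most $2k$, so by Markov's inequality it is at least $S/2$ in absolute value on a subinterval of length $1/(16k^2)$. At least half of that subinterval lies outside $[0,2v_0]$. Thus $S/(64k^2)\le14I/(k^2v_0)$, that is, $S\le896I/v_0$.

Markov's inequality also gives $F_k\ge1/2$ on $[0,v_0]$. On that interval, then, $|P|\le2I+2v_0S\le1800I$. Now substitute $v=1/(1+e^w)$. If $w\ge X$ then $v\le v_0$, and
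\[
\frac{v_0}{(v+v_0)^2}\left|\frac{dv}{dw}\right|=\frac{v_0e^w}{(1+v_0+v_0e^w)^2}\le e^{-|w-X|}.
\]
This proves \eqref{endpoint}.

\medskip\noindent\textit{Comparison of the two regions.} Fix $z$. Put $X=\max\{2\log k,|z|\}+\log64$ and $D'=D-\log64$, with $D'>0$, so that $R(z)=X+D'$. Write $\bar p(w)=|p(\dot b(w))|$. Since $X\ge z$,
\[
e^{-|w-X|}\le e^{-a|w-X|}\le e^{a(X-z)}e_z(w).
\]
By \eqref{endpoint},
\[
\int_{w>R(z)}\bar p\,e_z\le\frac{e^{-a(R(z)-z)}}{a}\sup_{w\ge X}\bar p(w)\le3600\,e^{-D'/2}\int\bar p\,e_z.
\]
Because $\dot b(-w)=1-\dot b(w)$, the same bound holds for the integral over $w<-R(z)$. Choose $D$ so that $7200e^{-D'/2}\le1/(1+A)$. We have $|w-z|\ge1$ whenever $|w|>R(z)$, so
\begin{equation}\label{compare}
\int_{|w|>R(z)}\bar p(w)|\Lambda(w-z)|\,dw\le A\int_{|w|>R(z)}\bar p\,e_z\le\int_{|w|\le R(z)}\bar p\,e_z.
\end{equation}

\medskip\noindent\textit{Duality.} Let $\mu$ be the finite measure $1\{|w|\le R(z)\}e_z(w)\,dw\,dH(z)$. Consider the subspace of $L^1(\mu)$ consisting of the functions $\Psi(z,w)=\sum_{j=0}^kc_j(z)\dot b(w)^j$ with bounded measurable $c_j$. By \eqref{compare}, the map
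\[
\Psi\mapsto\int\!\!\int_{|w|>R(z)}\Psi(z,w)\Lambda(w-z)\,dw\,dH(z)
\]
is a well defined linear functional of norm at most one on this subspace. By the Hahn--Banach theorem it equals $\int\Psi\psi\,d\mu$ for a measurable $\psi$ with $|\psi|\le1$. Taking the $c_j$ to be indicator functions gives the required identity for almost every $z$. Since $H$ is symmetric and $\Lambda$ and $R$ are even, $\psi(-z,-w)$ satisfies the same identity. We replace $\psi$ by the average of the two.
\end{proof}

\begin{proof}[Proof of Lemma \ref{detect}]
Put $v=\dot b(u_0+w)$ and $y_j=1-e^{u_j-u_0}$. Then $1/2<y_j\le1-e^{-1/c_1}$ and
\[
\frac{1-y_j}{1-y_jv}=1-y_j+y_j\dot b(u_j+w).
\]
Since $Q$ has degree less than $k$, partial fractions give
\[
p(v):=Q(v)\prod_{j=1}^k\frac{1-y_j}{1-y_jv}=\sum_{j=1}^kA_j\frac{1-y_j}{1-y_jv},\qquad
A_j=Q(1/y_j)\prod_{i\ne j}\frac{(1-y_i)y_j}{y_j-y_i}.
\]
Chebyshev's inequality gives $|Q(1/y_j)|\le6^k$. Also $|y_i-y_j|\ge c|i-j|/k$, and
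\[
\prod_{i\ne j}|i-j|=(j-1)!\,(k-j)!\ge(k-1)!/2^{k-1}.
\]
Hence $\sum_j|A_j|\le C^k$. As $0\le p\le Q$ on $[0,1]$, it follows that
\[
\int p(v)\,d\tilde G(w)\le\int Q(v)\,dG(w)+C^k\Delta.
\]

It remains to bound the left side from below. On $[1-1/(4k^2),1]$, Markov's inequality gives $Q\ge1/2$, and each of the $k$ other factors of $p$ is at least $e^{-C(1-v)}$. So $p\ge c$ on this interval. Finally $dv/dw=\ddot b(u_0+w)\le e^{|u_0|}e^{-|w|}$, whence
\[
\int p(v)\,d\tilde G(w)\ge\delta e^{-|u_0|}\int_0^1p(v)\,dv\ge c\,\delta e^{-|u_0|}k^{-2}.\qedhere
\]
\end{proof}

\section{Appendix: B}

Below, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $a$. We use the following standard fact. If $U$ and $U'$ take values in $[0,1]$ and are functions of the past and the future of a process, separated by lag $h$, then $|\mathrm{Cov}(U,U')|$ is at most the mixing coefficient at lag $h$. It follows by writing $U=\int_0^11\{U>y\}\,dy$, and likewise for $U'$.

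\begin{proof}[Proof of Theorems \ref{main} and \ref{ratio}]
We construct an alternative for each $\varepsilon=1-a\in(0,1/2]$ and each integer $k\ge2$, bound its distance from the original model, and examine its marginal distribution. We then choose $\varepsilon$ and $k$. Throughout, $T=2\log k$ and $u_t=x_{nt}^\T\beta$.

\medskip\noindent\textit{Construction.} Write $\alpha_t=Z_t+\xi_t$ in distribution, with $\{\xi_t\}$ an independent and identically distributed sequence that is independent of $\{Z_t\}$. For Theorem \ref{main} take $\xi_t=0$. For Theorem \ref{ratio} take $\xi_t\sim N(0,\omega)$, where $\omega>0$ is so small that the spectral density of $\xi$ is at most half that of $\alpha$. Then $Z$ is a stationary Gaussian process with variance $\tau-\omega$.

Let $f$ be the density of $\xi_t/a+B$, where $B\sim\lambda_a$ is independent of $\xi_t$. By \eqref{bridge},
\begin{equation}\label{exact}
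\int\dot b(u/a+w)f(w-z)\,dw=E\dot b(u+az+\xi_t).
\end{equation}
By \eqref{bridgebounds}, $f(y)\ge\kappa\varepsilon e^{-a|y|}$ with $\kappa=\pi^{-1}Ee^{-|\xi_t|}$.

For Theorem \ref{main} put $f^*=f=\lambda_a$. Then $|f^*(y)|\le C\varepsilon e^{-a|y|}$ for $|y|\ge1$.

For Theorem \ref{ratio} put $f^*=f-\phi$, where $\phi=\phi_{\omega/a^2}$. Then
\[
f^*(y)=\frac12\int\{\phi(y+v)+\phi(y-v)-2\phi(y)\}\lambda_a(v)\,dv.
\]
For $|v|\le1$, the second difference is at most $Cv^2e^{-|y|}$ in absolute value, and $\lambda_a(v)\le4\varepsilon/v^2$. For $|v|>1$ we have $\lambda_a(v)\le C\varepsilon e^{-a|v|}$. So in this case $|f^*(y)|\le C\varepsilon e^{-a|y|}$ for all $y$.

Apply Lemma \ref{move} with $\Lambda=f^*/(\kappa\varepsilon)$ and with $H$ the distribution of $Z_t/a$. Define
\[
f_z(w)=\begin{cases}
f(w-z)+\kappa\varepsilon\psi(z,w)e_z(w),&|w|\le R(z),\\
f(w-z)-f^*(w-z),&|w|>R(z).
\end{cases}
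\]
This function is nonnegative. For $H$-almost every $z$, the difference $f_z-f(\cdot-z)$ has $L^1$ norm at most $C\varepsilon$ and is orthogonal to all polynomials in $\dot b(w)$ of degree at most $k$. In particular, $f_z$ is a probability density.

Given $Z$, let the variables $\alpha'_t$ be independent with densities $f_{Z_t/a}$. The process $\alpha'$ is strictly stationary, and its marginal distribution is symmetric.

\medskip\noindent\textit{Mixing coefficients.} Conditioning on $Z$ and using the covariance bound above shows that, for $h\ge1$, the mixing coefficients of $\alpha'$ are at most those of $Z$. This is all that Theorem \ref{main} requires.

For Theorem \ref{ratio}, let $\varrho(h)$ be the largest correlation between linear forms in a past and a future separated by lag $h$. Kolmogorov and Rozanov (1960) proved that $\nu(h)\le\varrho(h)\le2\pi\nu(h)$ for stationary Gaussian processes. Passing from $\alpha$ to $Z$ leaves the covariance of two such forms unchanged when $h\ge1$, and at most halves each variance. Hence $\varrho_Z(h)\le2\varrho_\alpha(h)$, and the mixing coefficients of $Z$ are at most $4\pi\nu(h)$.

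\medskip\noindent\textit{Distance between the models.} Given $Z$ and the regressors, the responses are independent under both $(\beta,\alpha)$ and $(\beta/a,\alpha')$. Call their success probabilities $p_t$ and $p_t'$. By \eqref{exact} and Lemma \ref{approx},
\[
|p_t'-p_t|\le C\varepsilon\exp\big(-2ke^{-|u_t|/(2a)}\big).
\]
By concavity, $p_t(1-p_t)\ge E_\xi\,\ddot b(u_t+Z_t+\xi_t)\ge ce^{-|u_t|-|Z_t|}$. The Kullback--Leibler divergence between the two Bernoulli distributions is at most $(p_t'-p_t)^2/\{p_t(1-p_t)\}$.

We sum over $t$, average over $Z$ and the regressors, and then discard $Z$, which cannot increase the divergence. Since $Ee^{|Z_t|}<\infty$,
\begin{equation}\label{kl}
\mathrm{KL}\big\{P_n(\beta/a,\alpha')\,\|\,P_n(\beta,\alpha)\big\}\le C\varepsilon^2\sum_{t=1}^nE\exp\big(|u_t|-4ke^{-|u_t|/(2a)}\big).
\end{equation}
By Pinsker's inequality, \eqref{tv} holds whenever the right side tends to zero.

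\medskip\noindent\textit{The marginal distribution.} For a constant $c_0\in(0,1]$ to be chosen, define
\[
\varepsilon^*(T)=\begin{cases}
c_0\exp\{-(s-1)T\}&\text{in case (E)},\\
c_0\exp\{-T^2/(2\tau)-(1+D/\tau)T\}&\text{in case (G) and in Theorem \ref{ratio}},
\end{cases}
\]
and suppose that $\varepsilon\le\varepsilon^*(T)$.

Consider Theorem \ref{main} first. Here $f_z(w)\le2\lambda_a(w-z)1\{|w|\le R(z)\}$. For $\delta>0$, we separate the region $|w-z|\le\delta$, which has mass at most one. In the remaining region, either $|w|\le|z|+D$ or $|w|\le T+D$. In the latter case we use $e_z(w)\le e^{a|z|-a|w|}$. With $z=\alpha_t/a$ this gives
\[
Ee^{V(|\alpha'_t|)}\le Ee^{V(|\alpha_t|/a+\delta)}+C_\delta\,\varepsilon\Big\{Ee^{V(|\alpha_t|/a+D)}+Ee^{|\alpha_t|}\int_0^{T+D}e^{V(w)-aw}\,dw\Big\}.
\]
By \eqref{room} and dominated convergence, we can fix $\delta$ and $M'<M$ so that, for all small $\varepsilon$, the first term is at most $M'$ and the expectations in braces are bounded.

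In case (E) the integral is at most $e^{(s-1+\varepsilon)(T+D)}/(s-1)$, and $\varepsilon T$ is bounded. In case (G) it is at most $(T+D)e^{(T+D)^2/(2\tau)}$. In both cases $\varepsilon$ times the integral is at most $Cc_0$, with $C$ independent of $c_0$. Thus $\alpha'$ satisfies Condition \ref{tails} once $c_0$ is small enough.

Now consider Theorem \ref{ratio}. Here
\[
|f_z(w)-\phi_{\omega/a^2}(w-z)|\le C\varepsilon\,1\{|w|\le R(z)\}.
\]
Averaging over $z=Z_t/a$ shows that the density $g$ of $\alpha'_t$ satisfies
\[
|g(w)-\phi_{\tau/a^2}(w)|\le C\varepsilon\big[1\{|w|\le T+D\}+P(|Z_t|/a\ge|w|-D)\big].
\]
The variance of $Z_t$ is strictly less than $\tau$, so the probability is at most $C\phi_{\tau/a^2}(w)$. The indicator is at most $Ce^{(T+D)^2/(2\tau)}\phi_{\tau/a^2}(w)$. Hence $|g/\phi_{\tau/a^2}-1|\le Ce^{-T}$, which tends to zero as $k\to\infty$.

\medskip\noindent\textit{Choice of $k$ and $\varepsilon$.} Under Condition \ref{design}(a), we have $|u_t|\le L$ for some $L$. Take $k=\lceil e^L\log n\rceil$ and $\varepsilon=\varepsilon^*(T)$. The right side of \eqref{kl} is $O(n^{-3})$. Since $T=2\log\log n+O(1)$, we have $\varepsilon\approx\rho_n$.

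Under Condition \ref{design}(b), fix $0<\gamma<1/2$. Take $k=\lceil\exp\{(1+2\gamma)T_n/2\}\rceil$, with $T_n$ from \eqref{horizon}, and $\varepsilon=\varepsilon^*(T)$. For large $n$, each expectation in \eqref{kl} is at most
\[
\exp\big(T-4e^{\gamma T/4}\big)+E\big[e^{|u_t|};\,|u_t|>(1-\gamma)T\big]\le\exp\Big\{-\frac{(1-\gamma)^2T^2}{2\sigma^2}+O(T)\Big\}.
\]
In case (E), $\log n=T_n^2/(2\sigma^2)$. In case (G), $\log n=T_n^2/\tau+T_n^2/(2\sigma^2)$ and $\varepsilon^2\le e^{-T^2/\tau}$. Since $(1-\gamma)(1+2\gamma)>1$, the right side of \eqref{kl} tends to zero in both cases. Letting $\gamma$ tend to zero slowly enough gives $\varepsilon\approx\rho_n$.

For the last assertion of Theorem \ref{main}, fix $k$ and $A_0>0$, and take $\varepsilon=A_0/\sqrt n$. This is at most $\varepsilon^*(T)$ for large $n$. The right side of \eqref{kl} is at most $CA_0^2E\exp(|u_1|-4ke^{-|u_1|})$, which tends to zero as $k\to\infty$ by dominated convergence. A diagonal argument, with $A_0\to\infty$ slowly, completes the proof.
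\end{proof}

\begin{proof}[Proof of Theorem \ref{attain}]
All constants below are uniform in the sense stated in the theorem. Let $G$ be the true latent distribution.

\medskip\noindent\textit{An event of high probability.} Take $\theta=\beta_2$, and let $H$ be the distribution of $\beta_1+\alpha_t$. Given the regressors, the sum in \eqref{compat} has mean zero and variance at most $(1/4+2K)N_i$. By Chebyshev's inequality and a union bound, this pair satisfies \eqref{compat} with probability $1-O(\ell^{-2})$. On that event $\hat\beta_2\le\beta_2$.

Under Condition \ref{scalar}(a), there is a fixed interval $I_0$ such that $N_i\ge cn/\ell$ for every bin contained in $I_0$, once $n$ is large. To see this, take $I_0$ to be the image of an interval on which $|h'|$ is bounded above and away from zero.

Under Condition \ref{scalar}(b), we use the inequality of Gebelein (1941): the correlation between functions of two jointly normal variables is at most the absolute correlation of the variables. It gives $\mathrm{Var}(N_i)\le C\,EN_i$. So, with probability tending to one, $N_i\ge EN_i/2$ for all bins with $EN_i\ge\ell^3$. In this case put $I_0=[0,1]$.

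We work on the intersection of these events. It suffices to bound $1-a$ whenever $a\in(0,1)$ and $a\beta_2$ is compatible.

\medskip\noindent\textit{The concealed tail.} Let $H$ satisfy \eqref{compat} with $\theta=a\beta_2$. Shifting $H$ gives a distribution $H'$ with $\pi_H(a\beta_2x)=\pi_{H'}(au)$, where $u=\beta_1+\beta_2x$. Let $\tilde G$ be the distribution of $W/a+B$, where $W\sim H'$ and $B\sim\lambda_a$ are independent. By \eqref{bridge}, $\pi_{\tilde G}(u)=\pi_{H'}(au)$.

Since $\ddot b(y)=1/\{2(\cosh y+1)\}$, the density of $\tilde G$ satisfies
\begin{equation}\label{hidden}
\tilde g(w)\ge\frac{\sin\pi a}{\pi}\int\ddot b(y-aw)\,dH'(y)=\frac{\sin\pi a}{\pi a}\,\dot\pi_{\tilde G}(-w)\ge(1-a)\,\dot\pi_{\tilde G}(-w).
\end{equation}
The last step uses $\sin(\pi a)/\{\pi a(1-a)\}=1/\{\Gamma(1+a)\Gamma(2-a)\}\ge1$.

Both fits satisfy \eqref{compat}, so the average of $\pi_{\tilde G}-\pi_G$ over the design points in bin $i$ is at most $2\ell^2/\sqrt{N_i}$ in absolute value. By the intermediate value theorem, each nonempty bin contains a point $x$ at which
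\begin{equation}\label{node}
|\pi_{\tilde G}(\beta_1+\beta_2x)-\pi_G(\beta_1+\beta_2x)|\le2\ell^2/\sqrt{N_i}.
\end{equation}

By \eqref{tailbound}, $\dot\pi_G$ is uniformly bounded away from zero on bounded sets. Apply \eqref{node} in two bins near the ends of $I_0$. The mean value theorem then gives a point $u_*$, with $|u_*|\le C$, at which $\dot\pi_{\tilde G}(u_*)\ge c$. Also $|\ddot\pi_{\tilde G}|\le\dot\pi_{\tilde G}$, because $|b^{(3)}|\le\ddot b$. Therefore $\dot\pi_{\tilde G}(-w)\ge ce^{-|w|}$, and \eqref{hidden} yields
\[
\tilde g(w)\ge c(1-a)e^{-|w|},\qquad w\in\R.
\]

Let $I$ be an interval whose length lies between two positive constants and whose bins all have $N_i\ge N>0$. Let $k=O(\log n)$, so that $k=o(\ell)$. Choose $k$ bins in $I$ with indices in arithmetic progression, with common difference $\lfloor|I|\ell/(2k)\rfloor$. The points supplied by \eqref{node} satisfy the hypotheses of Lemma \ref{detect} with a fixed $c_1$ and with $u_0=1+\beta_1+\beta_2\sup I$. Hence, for every $Q$ allowed in that lemma,
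\begin{equation}\label{master}
1-a\le Ck^2e^{|u_0|}\big\{EQ(\dot b(u_0+\alpha_t))+C^k\ell^2/\sqrt N\big\}.
\end{equation}

We shall use two consequences of \eqref{tailbound}, both obtained by integrating the tail bound:
\begin{align}
E\min\{1,(e^{|\alpha_t|}/y)^q\}&\le\frac{Mq}{q-s}\,y^{-s}&&\text{in case (E), for } q>s,\ y>0,\label{momE}\\
Ee^{q|\alpha_t|}&\le Cq\,e^{\tau q^2/2}&&\text{in case (G), for } q\ge1.\label{momG}
\end{align}

\medskip\noindent\textit{Trend regressor.} Take $I=I_0$, so that $u_0$ is bounded and $N=cn/\ell$. Take $k=\lfloor c\log n\rfloor$, with $c$ so small that the second term in braces in \eqref{master} is at most $n^{-1/4}$. For an integer $q$, put $d=\lfloor k/q\rfloor$ and $Q(v)=F_d(1-v)^q$. This polynomial has degree less than $k$, and
\[
Q(\dot b(u_0+w))\le\min\{1,(Ce^{|w|}/d^2)^q\}.
\]

In case (E), fix $q>s$. Then \eqref{master} and \eqref{momE} give
\[
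1-a\le Ck^{2-2s}\le C(\log n)^{-2(s-1)}.
\]

In case (G), put $L_n=\log\log n$ and $q=\lceil2L_n/\tau\rceil$. Then $\log d=(1+o(1))L_n$. By \eqref{momG}, the expectation in \eqref{master} is at most
\[
Cq\exp\{q\log C-2q\log d+\tau q^2/2\}=\exp\{-(2/\tau+o(1))L_n^2\}.
\]
The factor $k^2=e^{O(L_n)}$ does not affect this exponent.

\medskip\noindent\textit{Gaussian regressor.} Put $T=(1-\gamma)T_n$ in case (E), where $0<\gamma<1$ is fixed, and $T=T_n$ in case (G). Let $I$ be the set of $x$ with $\beta_1+\beta_2x\in[-T-2,-T-1]$, so that $u_0=-T$. For large $n$ this interval lies within the range of the bins. Each bin in it has
\[
EN_i=n\exp\{-T^2/(2\sigma^2)+O(T)\}\ge n^c\ge\ell^3.
\]
We may therefore take $N$ with
\[
\ell^2/\sqrt N\le n^{-1/2}\exp\{T^2/(4\sigma^2)+O(T)\}.
\]
Take $Q(v)=v^q$ and $k=q+1$. Then $Q(\dot b(u_0+w))\le\min\{1,e^{q(|w|-T)}\}$.

In case (E), fix an integer $q>s$. The second term in braces in \eqref{master} is $O(n^{-c})$, and \eqref{momE} gives $1-a\le Ce^{-(s-1)T}$. Since $\gamma$ is arbitrary, this is the required rate.

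In case (G), take $q=\lceil T/\tau\rceil$, and recall that $n^{-1/2}=\exp\{-T^2/(2\tau)-T^2/(4\sigma^2)\}$. By \eqref{momG}, both terms in braces in \eqref{master} are at most $\exp\{-T^2/(2\tau)+O(T)\}$. Hence
\[
1-a\le n^{-\sigma^2/(2\sigma^2+\tau)}\exp\{O(\sqrt{\log n})\}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer, New York.
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 309--340.
\item Cox, D. R. (1981). Statistical analysis of time series: some recent developments. \emph{Scand. J. Statist.} 8, 93--115.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
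\item Davis, R. A., Dunsmuir, W. T. M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} 87, 491--505.
\item Davis, R. A. and Wu, R. (2009). A negative binomial model for time series of counts. \emph{Biometrika} 96, 735--749.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Dunsmuir, W. T. M. and He, J. Y. (2016). Marginal estimation of parameter driven binomial time series models. arXiv:1606.00976.
\item Follmann, D. A. and Lambert, D. (1989). Generalizing logistic regression by nonparametric mixing. \emph{J. Amer. Statist. Assoc.} 84, 295--300.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
\item Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.} 51, 231--241.
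\item Ishwaran, H. (1996a). Identifiability and rates of estimation for scale parameters in location mixture models. \emph{Ann. Statist.} 24, 1560--1571.
\item Ishwaran, H. (1996b). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.} 24, 1572--1585.
\item Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
\item Neuhaus, J. M., Kalbfleisch, J. D. and Hauck, W. W. (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. \emph{Int. Statist. Rev.} 59, 25--35.
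\item Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. \emph{Mod. Stoch. Theory Appl.} 2, 131--146.
\item Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54, 1461--1481.
\item Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika} 90, 765--775.
\item Wu, R. and Cui, Y. (2014). A parameter-driven logit regression model for binary time series. \emph{J. Time Series Anal.} 35, 462--477.
\item Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.
\end{list}

\end{document}
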